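\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Orthounimodal Distributionally Robust Optimization in High Dimensions: A Relative-Error Approximation Scheme for Monotone Aggregate Losses under Marginal Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies worst-case tail estimation over orthounimodal (OU), i.e., coordinatewise non-increasing, densities when the dimension $d$ is part of the input. The known finite-dimensional reduction is bivariate, and discretizing the density produces programs of size exponential in $d$. We remove this exponential dependence when the auxiliary constraints concern one-dimensional marginals and the target is a nonnegative non-decreasing function, with a known truncation level, of a fixed number $k$ of nonnegative linear aggregates. Joint exceedance probabilities of $k$ portfolios are an example. For each fixed $\delta>0$, we construct a linear program of size nearly linear in $d$ that gives a valid upper bound. This bound is at most $1+\delta$ times the worst-case value with the aggregates inflated by $1+\delta$, however rare the event. The underlying structural result is that arbitrary OU sets can be replaced by products of a box with an OU set whose dimension depends only on $k$ and $\delta$. We show that this dimension must grow at least like $\delta^{-2}$, that exact computation is \#P-hard, and that the scheme extends to partial orthounimodality on the nonnegative orthant with any number of monotone coordinates. The constants depend very steeply on $k$ and $\delta$, so the result establishes tractability in theory and is not yet a practical method.
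\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} orthounimodality, distributionally robust optimization, risk aggregation, rare event, approximation scheme, large deviations}

\section{Introduction}

Data say little about the far tail of a random vector, so an estimate of an extreme probability must lean on assumptions. Distributionally robust optimization (DRO) states these assumptions as constraints and reports the largest probability that they allow. \citet{LLZ} proposed \emph{orthounimodality (OU)} as the shape assumption for multivariate tails: beyond a threshold, the density does not increase when any coordinate increases. The assumption is easy to interpret and does not require locating a mode.

The obstacle is computation. An OU distribution is a mixture of uniform distributions on downward closed sets, and these sets have no finite parametrization. \citet{LLZ} showed that in the plane it suffices to consider staircases with boundedly many steps. They asked for a reduction in general dimensions, and for one under \emph{partial orthounimodality (POU)} with any number of monotone coordinates. Applications such as insurance and credit portfolios involve many risks at once. One would therefore like a reduction whose size grows moderately with the dimension $d$, and whose error is small \emph{relative} to a probability that may be tiny.

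We give such a reduction for a central class of targets. Let $A$ be a nonnegative $k\times d$ matrix, so that $AX$ lists $k$ aggregate losses, and let $\ell\ge0$ be non-decreasing. For instance, $\ell$ may indicate that all, some, or a given number of the aggregates exceed their thresholds. Let $v(\rho)$ be the supremum of $E\ell(\rho AX)$ over OU distributions obeying interval-probability and density constraints on their one-dimensional marginals. Assume that the problem is feasible and that a truncation level is known, which is automatic for threshold events and for bounded supports. Our main result, Theorem \ref{thm:main}, constructs a linear program that yields a number $\hat v$ with
\begin{equation}
v(1)\le\hat v\le(1+\delta)\,v(1+\delta).\label{eq:guarantee}
\end{equation}
For fixed $k$ and $\delta$, the size of the program is linear in $d$, up to logarithmic factors in $d$ and in the range of the data. No Slater condition, tail index or lower bound on $v(1)$ is needed.

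The reason is a structural fact about OU sets. For these targets, it suffices to consider products of a box with a \emph{core}, an OU set in a number of coordinates that depends on $k$ and $\delta$ but not on $d$. Up to rescaling of the axes, the cores come from a finite list. These products play in every dimension the role that staircases play in the plane. Unlike staircases they are only approximately optimal, and we show that exact computation is \#P-hard already for $k=1$.

The result has three limitations. First, it does not allow constraints on joint probabilities. Second, it does not cover targets that decrease in some coordinate, such as the event $\{x_2\ge x_1+5\}$. The bivariate method of \citet{LLZ} handles both. Third, our bound on the leading constant is triply exponential in $k/\delta^2$, and we report no numerical experiments.

We begin with the earlier work and the difficulties it leaves (Section \ref{sec:motivation}). We then formulate the problem and relax its constraints (Section \ref{sec:formulation}), and introduce the dominating sets together with a large deviations bound for OU densities (Section \ref{sec:cores}). These lead to the linear program and the main theorem (Section \ref{sec:LP}), and to its POU version (Section \ref{sec:POU}). All proofs are in the Appendix.

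\section{Motivation}\label{sec:motivation}

\subsection{Challenges from the Dimension}

Shape-constrained DRO is usually solved by writing the distribution as a mixture of extreme points and optimizing over the mixing measure. This works when the extreme points are indexed by finitely many parameters, as for univariate shapes \citep{Popescu,LamMottet} and $\alpha$-unimodality \citep{VGK}. For multivariate monotone functions, \citet{YangYang} show that finitely many linear constraints lead to finitely many nested level sets, but the shapes of these sets remain unrestricted.

To our knowledge, the closest work beyond the plane is \citet{LLS}. They approximate shape-constrained problems by sampled linear programs, allowing more general objectives and constraints than ours. For OU they prove consistency in each fixed dimension and leave the rate open. Methods that approximate the whole OU class face a basic obstacle, because its $L_1$ metric entropy at accuracy $\delta$ is of order $\delta^{-d}$, even for bounded functions on the cube \citep{GaoWellner}.

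Much more is known without the joint shape constraint. There are dual bounds for tails of sums with given marginals \citep{EmbrechtsPuccetti}, sharp formulas for identical monotone marginal densities \citep{WPY}, and a pseudopolynomial linear program for discrete marginals \citep{PARN}. Such algorithms rest on checking a dual inequality over all \emph{points}; see also \citet{ABA}. Under OU, the inequality must be checked over all OU \emph{sets}. Even with two cells per axis, there are doubly exponentially many of these.

\subsection{Challenges from the Rarity}

A natural idea is to treat a few large coordinates exactly and to replace the sum of the others by its typical value. This head-and-tail split is familiar from the study of linear threshold functions \citep{Servedio}. Two things go wrong here. First, the identity of the large coordinates depends on the sample point, and conditioning on it destroys OU. Second, concentration inequalities give an additive error, whereas a rare event may occur precisely because the small coordinates fail to concentrate.

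We resolve the first difficulty with a randomly shifted logarithmic grid, in the spirit of the shifting technique of \citet{HochbaumMaass}, together with a lemma that repairs the marginals afterwards. For the second, we bound the large deviations of an OU density by those of mixtures of boxes. The slack $\delta$ in the threshold then pays for all atypical points.

\section{Orthounimodal DRO with Marginal Information}\label{sec:formulation}

\subsection{Formulation}

Inequalities, minima and positive parts of vectors are componentwise. We write $[d]=\{1,\ldots,d\}$, and $U,U_1,U_2,\ldots$ are independent and uniform on $[0,1]$. A density on $\mathbb R_+^d$ is OU if it is non-increasing in each coordinate. A subset of $\mathbb R_+^d$ or $\mathbb Z_+^d$ is OU if it contains, with each of its points, all smaller points. We write $X\ge_{st}Y$ if $E\varphi(X)\ge E\varphi(Y)$ for all non-decreasing Borel $\varphi\ge0$. For $\rho\ge1$ we consider
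\begin{align}
v(\rho)=\sup\ & E\,\ell(\rho AX)\nonumber\\
\text{subject to }\ & f_{X_i}(0)\le u_i,\quad i=1,\ldots,d\label{eq:DRO}\\
&\underline\alpha_\nu\le P(X_{i_\nu}\in E_\nu)\le\bar\alpha_\nu,\quad\nu=1,\ldots,n\nonumber\\
& X\text{ has an OU probability density $f$ on }\mathbb R_+^d,\nonumber
\end{align}
where $f_{X_i}$ is the $i$th marginal density and the $E_\nu$ are intervals, possibly unbounded. These are the constraints that \citet[Appendix A]{LLZ} calibrate from data, after fixing the probability of the tail region, conditioning on that region and moving its corner to the origin.

\begin{assumption}\label{ass}
We assume the following throughout.
\begin{description}
\item[(1)] $A$ is a nonnegative $k\times d$ matrix, and $\ell:\mathbb R_+^k\to\mathbb R_+$ is non-decreasing and Borel.
\item[(2)] Problem \eqref{eq:DRO} is feasible and its data are rational.
\item[(3)] A rational $R>0$ is known such that $\ell(AX)=\ell(A\min(X,R))$ almost surely for every feasible $X$.
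\end{description}
\end{assumption}

Part (3) holds if the constraints bound the support. It also holds, with unbounded support, if $\ell$ is the indicator of a \emph{threshold event}, by which we mean a set built by unions and intersections from the sets $\{s:s_j\ge\tau_j\}$, where $\tau_j>0$. In that case we take $R$ to be $\max_j\tau_j$ divided by the smallest positive entry of $A$.

We denote the columns of $A$ by $A_1,\ldots,A_d$. We may delete zero rows. We may also delete zero columns, because marginals and products of OU densities are OU. Finally, $B\ge1$ is an integer such that $R$, the positive entries of $A$ and the positive finite endpoints of the $E_\nu$ all lie in $[2^{-B},2^B]$.

\subsection{Reduction of the Constraints}

Let $0=t_{i0}<t_{i1}<\cdots<t_{in_i}$ consist of $0$, $R$ and the finite endpoints of the intervals that constrain $X_i$. We describe the $i$th marginal by the numbers $g_{il}=P(X_i>t_{il})$. Let $\mathcal G_i$ be the polytope of vectors $g_i=(g_{il})_l$ that satisfy the interval constraints on $X_i$ together with
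\[
g_{i0}=1,\qquad g_{in_i}\ge0,\qquad u_i\ge\frac{g_{i0}-g_{i1}}{t_{i1}-t_{i0}}\ge\cdots\ge\frac{g_{i,n_i-1}-g_{in_i}}{t_{in_i}-t_{i,n_i-1}}\ge0.
\]
We call these ratios the heights of $g_i$. If the last height vanishes on the whole polytope, which one small linear program detects, we add the equation $g_{in_i}=0$.

\begin{lemma}\label{lem:lift}
We have:
\begin{description}
\item[(1)] If $X$ is feasible for \eqref{eq:DRO}, then $(P(X_i>t_{il}))_l\in\mathcal G_i$ for every $i$.
\item[(2)] Let $Y$ have an OU density with bounded support. Suppose that $P(Y_i>t_{il})\le(1-\gamma)g_{il}$ for all $i$ and $l\ge1$, where $g_i\in\mathcal G_i$ and $\gamma\in(0,1)$. Then there is a feasible $X$ with $X\ge_{st}Y$.
\end{description}
\end{lemma}

The proof adapts the transfer argument of majorization theory \citep{HLP}. The lemma lets us treat the marginal tail probabilities as budgets that need not be exhausted. Their dual prices are then nonnegative, which suggests the following definition.

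\begin{definition}[Cost function]
A cost function has the form $\theta(x)=\theta_0+\sum_i\theta_i(x_i)$, where $\theta_i(x_i)=\sum_{l\ge1}\theta_{il}\mathbf 1(x_i>t_{il})$ and $\theta_0,\theta_{il}\ge0$.
\end{definition}

\section{Resolution via Cores and Boxes}\label{sec:cores}

\begin{definition}[Set with a core]
An $r$-core set is a set $K\times\prod_{i\notin J}[0,z_i]$ of positive finite volume, where $J\subset[d]$, $|J|\le r$, and $K\subset\mathbb R_+^J$ is OU.
\end{definition}

Mixtures of uniform distributions on $0$-core sets are block unimodal \citep{DJ}. We will show that a bounded $r$ is enough for \eqref{eq:guarantee}. The next proposition shows that approximation is needed for efficient computation, and that $r$ must depend on the accuracy.

\begin{proposition}\label{prop:limits}
Already for $k=1$, we have:
\begin{description}
\item[(1)] Computing $v(1)$ exactly for threshold events is \#P-hard.
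\item[(2)] Let $0<\delta\le1/2000$ and $d=\lfloor(50\delta)^{-2}\rfloor$. There is an instance of dimension $d$ with the following property. If $Y$ is a mixture of uniform distributions on $r$-core sets, $Y\le_{st}X$ for some feasible $X$, and $v(1)\le(1+\delta)E\ell((1+\delta)AY)$, then $r>d/64$.
\end{description}
\end{proposition}

To control the coordinates outside the core, we use the rate function of the uniform distribution,
\[
I(\mu)=\sup_{\eta\ge0}\{\eta\mu-\log Ee^{\eta U}\},\qquad\tfrac12\le\mu<1.
\]
It is convex and increasing, with $I(1/2)=0$. It equals the relative entropy of the exponential tilt of $U$ with mean $\mu$, and $\log Ee^{\eta U}=\sup_\mu\{\eta\mu-I(\mu)\}$ for $\eta\ge0$ \citep{DZ}. The inequalities of Hoeffding and Chernoff give
\begin{equation}
2(\mu-\tfrac12)^2\le I(\mu)\le-\log(1-\mu).\label{eq:I}
\end{equation}

\begin{definition}[Plan]
Fix a cost function, a set $H\subset[d]$ and limits $\bar z_i>0$. A plan on $H$ assigns to each $i\in H$ a finitely supported distribution of a pair $(Z_i,\mu_i)\in[0,\bar z_i]\times[1/2,1)$. Its \emph{yield}, \emph{cost} and \emph{entropy} are, respectively,
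\[
\sum_{i\in H}A_iE[Z_i\mu_i],\qquad\sum_{i\in H}E\theta_i(U_iZ_i),\qquad\sum_{i\in H}EI(\mu_i).
\]
Let $\mathcal C_H$ be the closure of the set of triples $(s,c,\Lambda)\in\mathbb R^k\times\mathbb R\times\mathbb R$ for which some plan has yield at least $s$, cost at most $c$ and entropy at most $\Lambda$. We put $\Lambda_H(s,c)=\inf\{\Lambda:(s,c,\Lambda)\in\mathcal C_H\}\in[0,\infty]$.
\end{definition}

A plan describes a random box with sides $Z_i$, together with a way for a uniform point of that box to be atypically large. The cost refers to the \emph{untilted} box, since this is what consumes the marginal budgets.

\begin{lemma}\label{lem:LD}
Let $H'\subset H$, and let $(Y_i)_{i\in H'}$ have an OU density supported in $\prod_{i\in H'}[0,\bar z_i]$. Then, for all $s$ and $c$,
\[
P\Big(\sum_{i\in H'}A_iY_i\ge s,\ \sum_{i\in H'}\theta_i(Y_i)\le c\Big)\le e^{-\Lambda_H(s,c)}.
\]
\end{lemma}

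The proof follows the classical Chernoff bound for convex sets \citep{DZ}. The step specific to OU passes from the cost of the sample point to the cost of an untilted box.

\section{Reduction to Tractable Form in Arbitrary Dimension}\label{sec:LP}

Fix a rational $\delta\in(0,1]$ and put
\[
\eps=\frac1{\lceil50/\delta\rceil},\qquad\kappa=\frac{\eps^4}{2k},\qquad q=\frac{2k}{\eps^2},\qquad Q=2^q,\qquad m=\frac{2Q}\kappa,\qquad h=\frac\eps{kmQ}.
\]
These numbers depend only on $k$ and $\delta$. Let $\Delta$ be the least power of two that is at least $\max(2^B,d/\eps,2Q)$.

We discretize entropy as follows. The \emph{levels} are $0$ and the numbers $\eps^{-2}(1+\eps^2)^j$, $j\ge0$, up to the first one that is at least $d/\eps$. For each level $\Lambda$, and each multiple $\mu$ of $\eps/2$ in $[1/2,1)$, we fix a power of two $\phi(\Lambda)$ and a rational $\hat I(\mu)$ with
\[
e^{-(1+4\eps^2)\Lambda}\le\phi(\Lambda)\le e^{-(1+2\eps^2)\Lambda},\qquad I(\mu)\le\hat I(\mu)\le(1+\eps^2)I(\mu).
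\]
To select the core without enumerating subsets of $[d]$, we use color coding \citep{AYZ}. For $r\le d$, \citet{NSS} construct, in time $2^{O(r)}d^{O(1)}$, a family $\mathcal H_r$ of at most $2^{O(r)}\log(2d)$ maps $[d]\to[r]$ such that every $r$-element subset of $[d]$ is mapped bijectively by some member.

\begin{definition}[Configuration]
A configuration $b$ consists of:
\begin{description}
\item[(1)] a \emph{scale} $\sigma\in[\Delta^{-4},\Delta^4]^k$ whose entries are powers of two;
\item[(2)] an integer $1\le r\le\min(km,d)$, a coloring $\chi\in\mathcal H_r$, and a nonempty OU set $D\subset\{0,\ldots,Q-2\}^r$;
\item[(3)] vectors $a_1,\ldots,a_r\in[0,2\sigma]$ whose $j$th entries are multiples of $h\sigma_j$;
\item[(4)] a vector $s\in[0,2\sigma]$ whose $j$th entry is a multiple of $\eps\sigma_j$, and a level $\Lambda$.
\end{description}
With $\xi$ uniform on $D$, its \emph{score} is
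\[
w_b=\phi(\Lambda)\,E\,\ell\Big((1+\delta)\Big[\sum_{p=1}^r\xi_pa_p+(s-\eps\sigma)_+\Big]\Big).
\]
\end{definition}

In a configuration, coordinate $i$ can take one of two roles. It can represent its color in the core, with mesh $z_i^*=\min\{z\ge0:A_iz\ge a_{\chi(i)}\}$, provided this set is nonempty. Otherwise it is a side of the box and takes an \emph{option} $(z,\mu)$. Writing $\zeta_i=\max\{z:A_iz\le\sigma\}$, the options are the pairs in which $\mu$ is a multiple of $\eps/2$ in $[1/2,1)$ and
\[
z=0\qquad\text{or}\qquad z=\kappa\zeta_i(1-\eps)^j\ge\frac{\eps\zeta_i}{2d}\ \text{ for an integer }j\ge0.
\]
Let $\pi_b$ be the weight of configuration $b$. Let $\pi^*_{bi}$ be the part of that weight in which $i$ is in the core, set to zero if $z_i^*$ does not exist. Let $\pi_{biz\mu}$ be the part in which $i$ takes option $(z,\mu)$. Our linear program, in these nonnegative variables and the $g_i$, is
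\begin{align}
V=\max\ &\sum_bw_b\pi_b\label{eq:LP}\\
\text{subject to }\ &\pi^*_{bi}+\sum_{z,\mu}\pi_{biz\mu}=\pi_b\ \text{ for all }b,i,\qquad\sum_{i:\chi(i)=p}\pi^*_{bi}=\pi_b\ \text{ for all }b,p\label{eq:roles}\\
&\sum_{i,z,\mu}\pi_{biz\mu}A_iz\mu\ge\pi_bs,\qquad\sum_{i,z,\mu}\pi_{biz\mu}\hat I(\mu)\le\pi_b\Lambda\quad\text{for all }b\label{eq:yield}\\
&\sum_b\Big[\pi^*_{bi}P\big(z_i^*(\xi_{\chi(i)}+U)>t_{il}\big)+\sum_{z,\mu}\pi_{biz\mu}P(zU>t_{il})\Big]\le g_{il}\quad\text{for all }i,\ l\ge1\label{eq:budget}\\
&\sum_b\pi_b\le1,\qquad g_i\in\mathcal G_i\quad\text{for all }i.\nonumber
\end{align}

Each solution of \eqref{eq:roles} and \eqref{eq:yield} for a single $b$, normalized to $\pi_b=1$, defines a random vector $Y$ that we call a \emph{realization} of $b$. Independently for each color, select one coordinate $i$ of that color with probability $\pi^*_{bi}$. Draw $\xi$ uniformly from $D$, and put $Y_i=z_i^*(\xi_{\chi(i)}+U_i)$ for the selected coordinates. Every other coordinate independently draws an option $(Z_i,\mu_i)$ with probabilities proportional to $\pi_{biz\mu}$, and we put $Y_i=Z_iU_i$. The bracket in \eqref{eq:budget} is then $P(Y_i>t_{il})$. Our first claim is that realizations essentially achieve the score.

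\begin{lemma}\label{lem:real}
Every realization $Y$ of $b$ satisfies $E\ell((1+\delta)AY)\ge(1-\eps)w_b$.
\end{lemma}

For the converse, we first turn arbitrary plans into plans that use only options. Define the non-decreasing right-continuous function
\[
\psi(t)=\begin{cases}1&\text{if }t<2\eps^{-2}\\ e^{(1-\eps/2)t}&\text{if }t\ge2\eps^{-2}.\end{cases}
\]

\begin{lemma}\label{lem:round}
Let $\sigma$ be a scale, and consider plans with limits $\bar z_i=\kappa\zeta_i$. Suppose that $s'\le2\sigma$, $\Lambda_H(s',c)<t<\infty$ and $\gamma>0$. Then there are a level $\Lambda$ with $1/\phi(\Lambda)\le\psi(t)$ and a plan on $H$, using only options, with yield at least $s'-9\eps\sigma$, cost at most $c+\gamma$, and $\sum_iE\hat I(\mu_i)\le\Lambda$.
\end{lemma}

Thus, giving up a little yield lets us imitate a deviation of entropy $t$ at the price of a factor $\psi(t)$. By Lemma \ref{lem:LD}, such a deviation has probability at most $e^{-t}$ under any OU density. The price is negligible on average, because
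\begin{equation}
\int_0^\infty\psi(t)e^{-t}dt\le1+\frac2\eps e^{-1/\eps}\le1+\eps.\label{eq:psi}
\end{equation}
This is the source of the relative error in the next result, which is the main step of the paper.

\begin{proposition}\label{prop:dom}
Let $\theta$ be a cost function such that $w_b\le E\theta(Y)$ for every configuration $b$ and each of its realizations $Y$. Then $E\ell(AX)\le(1+6\eps)E\theta(X)$ for every feasible $X$.
\end{proposition}

Combining these results through linear programming duality gives our main theorem.

\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:DRO} under Assumption \ref{ass}. Let $\delta\in(0,1]$ be rational and put $\hat v=(1+6\eps)V$. There is a constant $C=C(k,\delta)$ such that:
\begin{description}
\item[(1)] We have $v(1)\le\hat v\le(1+\delta)v(1+\delta)$. The linear program has at most
\[
C\,d\,(B+\log d)^{k+3}+O(n)
\]
variables and constraints. If $\ell$ has rational values computable in polynomial time at rational points, then $\hat v$ is computable deterministically in time $CN^{O(k)}$, where $N$ is the input length.
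\item[(2)] There are a finite mixture $Y$ of uniform distributions on $km$-core sets and a feasible $X\ge_{st}Y$ such that
\[
v(1)\le(1+\delta)\,E\ell((1+\delta)AY).
\]
Here $km=2^{O(k/\delta^2)}$. Up to rescaling of the axes, the cores belong to a finite list that depends only on $k$ and $\delta$.
\end{description}
\end{theorem}

Since $\hat v$ never falls below $v(1)$, the approximation costs nothing in statistical coverage.

\begin{corollary}\label{cor:events}
Consider a threshold event for $AX$ with thresholds $\tau=(\tau_1,\ldots,\tau_k)$, and let $p(\tau)$ be its worst-case probability under the constraints of \eqref{eq:DRO}. Then
\[
p(\tau)\le\hat v\le(1+\delta)\,p\big(\tau/(1+\delta)\big).
\]
If the constraints are calibrated so that the true distribution is feasible with probability at least $1-\alpha$, then $\hat v$ is an upper confidence bound for the true probability at level $1-\alpha$.
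\end{corollary}

\section{Generalization to Partial Orthounimodality}\label{sec:POU}

When only some coordinates are in their tails, monotonicity is credible only in those coordinates. Following \citet{LLZ}, a density is $d'$-POU if it is non-increasing in $x_1,\ldots,x_{d'}$. They reduce the case $d'=1$ exactly to a moment problem. Our approximation applies to every $d'$, provided that the remaining coordinates are also nonnegative.

\begin{theorem}\label{thm:POU}
Let $1\le d'\le d$. In problem \eqref{eq:DRO}, replace OU by $d'$-POU on $\mathbb R_+^d$, and keep the density constraints only for $i\le d'$. Under Assumption \ref{ass} for this problem, the conclusions of Theorem \ref{thm:main}(1) hold for a modified linear program, with a constant $C(k,\delta)$ that does not depend on $d'$.
\end{theorem}

\section{Conclusion}

This paper showed that, under marginal information, worst-case expectations of monotone functions of a fixed number of nonnegative aggregates can be approximated over OU and POU distributions in polynomial time. The guarantee is relative, allows a small inflation of the aggregates, and holds at every level of rarity. It follows from the fact that all but boundedly many coordinates of an OU set can be replaced by a box.

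Two questions remain. The first is the true size of the core, which for $k=1$ lies between order $\delta^{-2}$ and $2^{O(\delta^{-2})}$. A polynomial bound would be a first step toward a practical method. The second is whether a relative-error scheme exists for targets that are not monotone, where Lemma \ref{lem:lift} no longer helps.

\appendix
\section*{Appendix}

\section{Proofs}

We use one operation repeatedly. To \emph{average} coordinate $i$ on a bounded interval is to redraw $X_i$ uniformly on that interval whenever it lies there. Averaging preserves OU and the other marginals. It also makes $X$ stochastically larger, by Chebyshev's integral inequality on each line parallel to the $i$th axis.

\begin{proof}[Proof of Lemma \ref{lem:lift}]
(1) The heights are the averages of the non-increasing function $f_{X_i}\le u_i$ over consecutive intervals. If the last height is zero, there is no mass beyond $t_{in_i}$.

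(2) We treat one coordinate at a time and drop the index $i$. If some $g^0\in\mathcal G$ has positive last height, replace $g$ by $(1-\gamma)g+\gamma g^0$. Otherwise the last entry of $g$ is zero. In both cases $g$ dominates the tail probabilities of the coordinate. We can also append a far grid point, beyond the support and with tail value $0$, so that the heights remain non-increasing.

Average the coordinate on each grid interval, which does not change the tail probabilities at grid points. A stochastic matrix on the intervals acts on the coordinate by choosing a new interval and redrawing uniformly in it. Let $\mathcal K$ be the set of such matrices that map every non-increasing histogram density to a non-increasing and stochastically larger one. This set is compact, convex and closed under products, and it contains the identity. Arguing on each line, a member of $\mathcal K$ preserves monotonicity in this coordinate and makes the whole vector stochastically larger. Since it is a positive operator, it also preserves monotonicity in the other coordinates.

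Among the members of $\mathcal K$ for which the resulting tail probabilities are at most $g$, choose one that maximizes their sum. Let $e_l\ge0$ be the remaining gap at $t_l$. The gap vanishes at the first and last grid points. Suppose that it does not vanish everywhere, and let $l$ be its last maximizer. Let $\eta_l$ and $\eta'_l$ be the heights on $(t_{l-1},t_l]$ of $g$ and of the resulting marginal. From $e_l\ge e_{l-1}$ and $e_l>e_{l+1}$ we get
\[
\eta'_l\ge\eta_l\ge\eta_{l+1}>\eta'_{l+1}.
\]
Averaging on $(t_{l-1},t_{l+1}]$ belongs to $\mathcal K$. It strictly raises the tail probability at $t_l$ and changes it at no other grid point. Doing this with a small probability contradicts maximality.

Hence the new marginal is the histogram determined by $g$. After all coordinates have been treated, the vector is feasible and dominates $Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
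(1) Impose $P(X_i\in[0,1])=1$ and $u_i=1$ for all $i$. Every marginal is then uniform. Parallel sections of $f$ are ordered and have equal integrals, so $f$ is almost everywhere constant on the cube. Thus $v(1)$ is the volume of $\{x\in[0,1]^d:Ax\ge\tau\}$, which is \#P-hard to compute \citep{DF}.

(2) Take $A=(1,\ldots,1)$, $\ell(s)=\min(s,1)$ and $u_i=d$. Let $X^0$ be uniform on the simplex $\{x\ge0:Ax\le1\}$. Require each marginal to give the intervals $[(l-1)/d^2,l/d^2]$, $1\le l\le d^2$, the same probabilities as $X_i^0$ does. Since $EX_i^0=1/(d+1)$ and $E(X_i^0)^2\le2/d^2$, we have $v(1)\ge1-1/d$, and any $Y$ as in the statement satisfies
\[
E[AY]\le1+1/d,\qquad E\|Y\|_2^2\le4/d,\qquad E\min(AY,1)\ge1-2\delta-1/d.
\]
The identity $|s-1|=s+1-2\min(s,1)$ gives $E|AY-1|\le4\delta+3/d$. This is less than $1/(6\sqrt d)$, because $\delta\le1/(50\sqrt d)$ and $d\ge1600$.

Suppose that $r\le d/64$. Let $J$ and $z=(z_i)_{i\notin J}$ describe the random set in the mixture. Then $E\sum_{i\in J}Y_i\le\sqrt r\,E\|Y\|_2\le1/4$, while $E[AY]\ge3/4$. Hence $E\|z\|_1\ge1$ and $E\|z\|_2\ge1/\sqrt d$. Given the set and $Y_J$, the variable $AY$ is a constant plus the symmetric variable $\sum_iz_i(U_i-1/2)$. Khinchine's inequality \citep{Szarek} states that $E|\sum_i\pm z_i|\ge\|z\|_2/\sqrt2$ for independent fair signs. Combining it with Jensen's inequality and $E|U-1/2|=1/4$, we obtain
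\[
E|AY-1|\ge E\Big|\sum_iz_i(U_i-\tfrac12)\Big|\ge\frac{E\|z\|_2}{4\sqrt2}>\frac1{6\sqrt d},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:LD}]
Let $t<\Lambda_H(s,c)$. The set $\mathcal C_H$ is closed and convex, and does not contain $(s,c,t)$. So there are $\omega\in\mathbb R_+^k$ and $\lambda,\gamma\ge0$ with
\[
\sup_{(s',c',t')\in\mathcal C_H}\{\omega^\top s'-\lambda c'-\gamma t'\}<\omega^\top s-\lambda c-\gamma t.
\]
Since $t'\ge0$ on $\mathcal C_H$, we may increase $\gamma$ slightly and then normalize it to $1$. Put $\eta_i=\omega^\top A_i$. Optimizing over deterministic plans gives
\begin{equation}
\sum_{i\in H}M_i<\omega^\top s-\lambda c-t,\qquad\text{where }M_i=\sup_{0\le z\le\bar z_i}\{\log Ee^{\eta_izU}-\lambda E\theta_i(zU)\}\ge0.\label{eq:sep}
\end{equation}

We claim that $F(z):=E\exp(\eta_izU-\lambda\theta_i(zU))\le e^{M_i}$ on $[0,\bar z_i]$. The function $F$ is continuous, since $\theta_i$ is bounded and vanishes near $0$. Let $z$ be a maximizer. If $z=0$, then $F(z)=1$ and the claim holds. Otherwise, let $W$ have density proportional to $\exp(\eta_ix-\lambda\theta_i(x))$ on $[0,z]$. For $0\le x\le z$,
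\[
P(W\le x)=\frac{xF(x)}{zF(z)}\le\frac xz.
\]
So $W\ge_{st}zU$, and therefore $E\theta_i(W)\ge E\theta_i(zU)$. By Jensen's inequality,
\[
Ee^{\eta_izU}=F(z)\,Ee^{\lambda\theta_i(W)}\ge F(z)\,e^{\lambda E\theta_i(zU)},
\]
which proves the claim.

Given the preceding coordinates, $Y_i$ has a non-increasing density on $[0,\bar z_i]$. By Khinchine's representation \citep{DJ}, its conditional law is a mixture of the laws of $zU$ with $z\le\bar z_i$. Conditioning successively, we get
\[
E\exp\sum_{i\in H'}\big(\eta_iY_i-\lambda\theta_i(Y_i)\big)\le\exp\sum_{i\in H}M_i.
\]
By Markov's inequality and \eqref{eq:sep}, the probability in the lemma is at most $e^{-t}$. Now let $t\uparrow\Lambda_H(s,c)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Let $J$ be the set of selected coordinates, and let $\mathcal E$ be the event $\sum_{i\notin J}A_iY_i\ge s-\eps\sigma$. This event is independent of $\xi$, and on it $AY\ge\sum_p\xi_pa_p+(s-\eps\sigma)_+$. It therefore suffices to prove that $P(\mathcal E)\ge(1-\eps)\phi(\Lambda)$.

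Let $\tilde P$ be the law under which, given $J$ and the options, each $U_i$ with $i\notin J$ is exponentially tilted to have mean $\mu_i$. By \eqref{eq:yield}, the relative entropy of $\tilde P$ with respect to $P$ is at most $\Lambda$. Fix a row $j$ with $s_j>0$. Under $\tilde P$, the variables $A_{ji}Y_i\mathbf 1(i\notin J)$ lie in $[0,\kappa\sigma_j]$, and their sum has a mean $y_j\ge s_j$. Their covariances are nonpositive, because $P(i,i'\notin J)\le P(i\notin J)P(i'\notin J)$ for $i\ne i'$. So the sum has variance at most $\kappa\sigma_jy_j$.

After multiplication by $s_j/y_j\le1$, the sum has mean $s_j$ and variance at most $2\kappa\sigma_j^2$. Chebyshev's inequality and a union bound over the rows give $\tilde P(\mathcal E)\ge1-2k\kappa/\eps^2=1-\eps^2$.

If $\Lambda=0$, then $\tilde P=P$ and we are done. Otherwise $\Lambda\ge\eps^{-2}$. The data processing inequality gives $\tilde P(\mathcal E)\log(1/P(\mathcal E))\le\Lambda+\log2$, and hence $P(\mathcal E)\ge e^{-(1+2\eps^2)\Lambda}\ge\phi(\Lambda)$.
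\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Start from a plan with yield $y\ge s'-\eps\sigma$, cost at most $c+\gamma$ and entropy at most $t$. We first change the $\mu_i$, which does not affect the cost.

If $t<2\eps^{-2}$, set every $\mu_i$ to $1/2$. By \eqref{eq:I} we have $\mu\le(1+\eps)/2+I(\mu)/(4\eps)$. Since $A_iZ_i\le\kappa\sigma$, the new yield $y'$ satisfies
\[
y\le(1+\eps)y'+\frac{\kappa t}{4\eps}\sigma\le(1+\eps)y'+\eps\sigma.
\]
If $t\ge2\eps^{-2}$, replace $\mu_i$ by $(1-\eps)\mu_i+\eps/2$. By convexity, the entropy becomes at most $(1-\eps)t$. In both cases the new yield is at least $(1-\eps)y-\eps\sigma$.

Next round $\mu_i$ and $Z_i$ down to an option, which increases neither cost nor entropy. Each rounding loses at most a factor $1-\eps$, except for sides $Z_i<\eps\zeta_i/d$, which together contribute at most $\eps\sigma$. The final yield is at least $(1-3\eps)y-2\eps\sigma\ge s'-9\eps\sigma$.

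In the first case take $\Lambda=0$. In the second, take the least level that is at least $(1+\eps^2)(1-\eps)t$, or the largest level if there is none. The largest level always suffices, because $\hat I\le1/\eps$ by \eqref{eq:I}. Finally,
\[
\log\frac1{\phi(\Lambda)}\le(1+4\eps^2)(1+\eps^2)^2(1-\eps)t\le(1-\eps/2)t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
\emph{Step 1: restricting the range.} Let $X$ be feasible and put $\mathcal R=[\Delta^{-2},\Delta^2]^d$. Redraw each coordinate that exceeds $\Delta^2$ uniformly on $[0,\Delta^2]$. This preserves OU and does not increase $\theta$. Given $X$, all redrawn coordinates are at least $R$ with probability at least $1-d/\Delta\ge1-\eps$. By Assumption \ref{ass}(3), at least a fraction $1-\eps$ of the expected loss is retained.

Next average every coordinate on $[0,1/\Delta]$, and call the result $X'$. This does not change $\theta$ and does not lower the expected loss. The density is now constant in $x_i$ on $[0,1/\Delta]$, so the monotonicity of $\ell$ gives $E[\ell(AX');X'_i<\Delta^{-2}]\le\Delta^{-1}E\ell(AX')$. Therefore
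\[
E\theta(X')\le E\theta(X),\qquad E[\ell(AX');X'\in\mathcal R]\ge(1-\eps)^2E\ell(AX).
\]
Since $1+\eps\le(1+6\eps)(1-2\eps)(1-\eps)^2$, it remains to show that every $X$ with an OU density satisfies
\begin{equation}
(1-2\eps)\,E[\ell(AX);X\in\mathcal R]\le(1+\eps)\,E\theta(X).\label{eq:goal}
\end{equation}

\emph{Step 2: a random partition.} Draw $o$ uniformly from $\{0,\ldots,q-1\}$. Independently, draw a set $T\subset[d]$ that contains each index independently with probability $\eps$. For $x\in(0,\infty)^d$, let $\tilde x_i$ be the number of the form $2^oQ^j$, $j\in\mathbb Z$, with $\tilde x_i<x_i\le Q\tilde x_i$. For each row $j$, rank the indices by $A_{ji}\tilde x_i$, breaking ties by index. Let $J=J(x)$ be the union over the rows of the top $\min(m,d)$ indices.

The values of $(J,\tilde x_J)$ partition the orthant into countably many \emph{cells}. Given these values, the top indices of each row are determined. The only remaining requirement is that each $i\notin J$ rank below them in every row. This is a condition on $x_i$ alone, and it is preserved when $x_i$ decreases. Hence \emph{each cell is the product of the intervals $(\tilde x_i,Q\tilde x_i]$, $i\in J$, with intervals starting at $0$ in the other coordinates.}

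Put
\[
\beta=\sum_{i\in J}A_i\tilde x_i>0,\qquad S=\sum_{i\notin J}A_ix_i,\qquad\hat S=\frac1\eps\sum_{i\in T\setminus J}A_ix_i,\qquad H=[d]\setminus(J\cup T).
\]
Let $\sigma$ be the vector of powers of two with $\sigma\le\beta+\hat S<2\sigma$. Within a cell, $\hat S$ and $\sigma$ do not depend on $x_H$, which is the purpose of the sample $T$. By the choice of $J$,
\begin{equation}
A_ix_i\le\frac Qm\beta=\frac\kappa2\beta\le\kappa\sigma\qquad\text{for }i\notin J.\label{eq:small}
\end{equation}

\emph{Step 3: most points are good.} Let $G$ be the set of $x\in\mathcal R$ with
\[
A\tilde x\le\eps Ax\qquad\text{and}\qquad|\hat S-S|\le\eps(\beta+S).
\]
Fix $x\in\mathcal R$. As $o$ varies, $\tilde x_i$ runs through the $q$ largest powers of two below $x_i$, so its mean is at most $2x_i/q$. By Markov's inequality, the first condition fails with probability at most $2k/(q\eps)=\eps$. Given $o$, the variable $\hat S_j$ has mean $S_j$. By \eqref{eq:small}, its variance is at most $\kappa\beta_jS_j/(2\eps)\le\kappa(\beta_j+S_j)^2/(8\eps)$. So the second condition fails with probability at most $k\kappa/(8\eps^3)\le\eps$.

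Thus each $x\in\mathcal R$ lies in $G$ with probability at least $1-2\eps$. By Fubini's theorem, \eqref{eq:goal} follows once we prove, for each fixed $(o,T)$, that
\begin{equation}
E[\ell(AX);X\in G]\le(1+\eps)E\theta(X).\label{eq:goal2}
\end{equation}

On $G$ we have $\beta+S\le3\sigma$ and $\sigma\le(1+\eps)Ax\le\Delta^4$. We also have $\sigma>\beta/2\ge\Delta^{-3}/(2Q)\ge\Delta^{-4}$, so $\sigma$ is a scale. Since $\sum_{i\in H}A_ix_i=S-\eps\hat S$ and $\hat S\le2\sigma$,
\[
G\subset G':=\Big\{x:\sum_{i\in H}A_ix_i\ge\hat S-5\eps\sigma\Big\}.
\]
Using plans with the limits $\bar z_i=\kappa\zeta_i$ determined by $\sigma$, define
\[
L(x)=\Lambda_H\Big(\hat S-6\eps\sigma,\ \sum_{i\in H}\theta_i(x_i)\Big).
\]

\emph{Step 4: the entropy is small on average, even after weighting by cost.} Fix an index $i_0$ and let $H'=H\setminus\{i_0\}$. Condition on the cell of $X$ and on all coordinates outside $H'$. This fixes $\hat S$, $\sigma$ and $X_{i_0}$. By Step 2 and \eqref{eq:small}, the vector $X_{H'}$ has an OU conditional density supported in $\prod_{i\in H'}[0,\kappa\zeta_i]$.

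Let $t\ge0$. The function $\sum_{i\in H}\theta_i$ takes finitely many values. Let $c$ be the largest of them with $\Lambda_H(\hat S-6\eps\sigma,c)>t$; if there is none, then $L(X)\le t$. On the event $\{X\in G',L(X)>t\}$, we have by \eqref{eq:small} and $\kappa\le\eps$ that
\[
\sum_{i\in H'}A_iX_i\ge\hat S-6\eps\sigma,\qquad\sum_{i\in H'}\theta_i(X_i)\le c.
\]
By Lemma \ref{lem:LD}, this event has conditional probability at most $e^{-t}$. Hence $L(X)$ is almost surely finite on $G'$. By \eqref{eq:psi}, the conditional mean of $\psi(L(X))\mathbf 1(X\in G')$ is at most $1+\eps$. Multiply by $\theta_{i_0}(X_{i_0})$, take expectations and sum over $i_0$. Treating the constant $\theta_0$ in the same way gives
\begin{equation}
E[\psi(L(X))\,\theta(X);X\in G']\le(1+\eps)E\theta(X).\label{eq:weighted}
\end{equation}

\emph{Step 5: comparison with configurations.} Let $\mathcal F$ be generated by the cell of $X$ and the coordinates outside $J$. The quantities $\sigma$, $\hat S$, $L(X)$ and the event $\{X\in G'\}$ are $\mathcal F$-measurable. We claim that
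\begin{equation}
E[\ell(AX)\mathbf 1(X\in G)\mid\mathcal F]\le\psi(L(X))\,\mathbf 1(X\in G')\,E[\theta(X)\mid\mathcal F].\label{eq:slice}
\end{equation}
Together with \eqref{eq:weighted}, this proves \eqref{eq:goal2}.

Condition on $\mathcal F$. We may assume that $X\in G'$ and that $\sigma$ is a scale, since otherwise the left side vanishes. Fix $t>L(X)$ and $\gamma>0$. Lemma \ref{lem:round} gives a level $\Lambda$ with $1/\phi(\Lambda)\le\psi(t)$ and a plan on $H$ made of options. This plan has $\sum_iE\hat I(\mu_i)\le\Lambda$, cost at most $\sum_{i\in H}\theta_i(X_i)+\gamma$, and yield at least $(\hat S-15\eps\sigma)_+$. Round the last vector down to multiples of $\eps\sigma$ to obtain $s$.

Let $r=|J|$ and choose $\chi\in\mathcal H_r$ that is bijective on $J$. For $i\in J$, round $A_i\tilde X_i$ down to multiples of $h\sigma$ to obtain $a_{\chi(i)}\le2\sigma$. Then $z_i^*\le\tilde X_i$. Put $\xi_{\chi(i)}=\lceil X_i/\tilde X_i\rceil-2$, so that
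\begin{equation}
\tilde X_i(\xi_{\chi(i)}+1)<X_i\le\tilde X_i(\xi_{\chi(i)}+2).\label{eq:xi}
\end{equation}
By Step 2, $X_J$ has a non-increasing conditional density on $\prod_{i\in J}(\tilde X_i,Q\tilde X_i]$. So $\xi$ has a non-increasing conditional mass function on $\{0,\ldots,Q-2\}^r$. Its law is therefore a mixture of uniform distributions on OU sets $D$.

Each such $D$ completes a configuration. Consider the realization that selects $J$ with probability one, follows the plan on $H$, and uses the option $(0,1/2)$ on $T\setminus J$. Apply the hypothesis of the proposition to it, and average over $D$. By the left inequality in \eqref{eq:xi}, we have $z_i^*(\xi_{\chi(i)}+U_i)\le X_i$ for $i\in J$. Consequently,
\begin{equation}
\phi(\Lambda)\,E\Big[\ell\Big((1+\delta)\Big[\sum_p\xi_pa_p+(s-\eps\sigma)_+\Big]\Big)\,\Big|\,\mathcal F\Big]\le E[\theta(X)\mid\mathcal F]+\gamma.\label{eq:score}
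\end{equation}
On $\{X\in G\}$, the right inequality in \eqref{eq:xi} and the bound $rQh\le\eps$ give
\begin{align*}
\sum_p\xi_pa_p+(s-\eps\sigma)_+&\ge\Big(\sum_{i\in J}A_iX_i-2\beta-\eps\sigma\Big)+(\hat S-17\eps\sigma)\\
&\ge(1-3\eps)AX-18\eps\sigma\ \ge\ (1-22\eps)AX.
\end{align*}
Here we used $\beta\le\eps AX$, $\hat S\ge S-\eps AX$ and $\sigma\le(1+\eps)AX$. Since $(1+\delta)(1-22\eps)\ge1$, the integrand in \eqref{eq:score} is at least $\ell(AX)\mathbf 1(X\in G)$. Dividing by $\phi(\Lambda)$ and letting $\gamma\downarrow0$ and $t\downarrow L(X)$ proves \eqref{eq:slice}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Program \eqref{eq:LP} is feasible and bounded. Let $\theta_{il}\ge0$ and $\theta_0\ge0$ be optimal multipliers of \eqref{eq:budget} and of $\sum_b\pi_b\le1$. They define a cost function $\theta$. Constraints \eqref{eq:roles} and \eqref{eq:yield} describe a cone for each $b$. Strong duality therefore gives $w_b\le E\theta(Y)$ for every realization $Y$ of every $b$, and
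\[
V=\theta_0+\sum_i\max_{g_i\in\mathcal G_i}\sum_{l\ge1}\theta_{il}g_{il}.
\]
By Lemma \ref{lem:lift}(1), we have $E\theta(X)\le V$ for every feasible $X$. Proposition \ref{prop:dom} then gives $v(1)\le\hat v$.

Conversely, take an optimal solution. Let $Y$ be the corresponding realization of $b$ with probability $(1-\eps)\pi_b$, and $0$ with the remaining probability. By Lemma \ref{lem:real} and \eqref{eq:budget},
\[
E\ell((1+\delta)AY)\ge(1-\eps)^2V,\qquad P(Y_i>t_{il})\le(1-\eps)g_{il}\quad\text{for }l\ge1.
\]
Whenever a side or mesh is zero, replace that coordinate by an independent uniform variable on $[0,t_{i1}]$. This preserves both inequalities. Given the configuration, the selection and the options, the remaining core coordinates have an OU histogram density with fewer than $Q$ equal intervals per axis. Decomposing it into level sets shows that $Y$ is a mixture of the form stated in part (2). Lemma \ref{lem:lift}(2) gives a feasible $X\ge_{st}Y$. Since $(1+6\eps)/(1-\eps)^2\le1+9\eps\le1+\delta$,
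\[
v(1)\le\hat v\le(1+\delta)E\ell((1+\delta)AY)\le(1+\delta)v(1+\delta).
\]

It remains to count. Up to factors depending only on $k$ and $\delta$, there are $(B+\log d)^k$ scales, $\log(2d)$ colorings, $\log(2d)$ levels and $\log(2d)$ options per coordinate. Given the scale, the number of choices of $r$, $D$, $a_1,\ldots,a_r$ and $s$ depends only on $k$ and $\delta$. The polytopes $\mathcal G_i$ and the constraints \eqref{eq:budget} add $O(n+d)$ variables and constraints. Each score is a rational combination of at most $Q^{km}$ values of $\ell$, and the other coefficients are explicit rationals of polynomial length. The time bound follows from the polynomial solvability of linear programs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:events}]
For the indicator of a threshold event, $v(\rho)=p(\tau/\rho)$, so Theorem \ref{thm:main}(1) gives the inequalities. Whenever the true distribution is feasible, the true probability is at most $p(\tau)\le\hat v$.
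\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:POU}]
Call the coordinates $i\le d'$ monotone and the others free. Build the program with $\delta/3$ in place of $\delta$, and make three changes.
\begin{description}
\item[(a)] For free $i$, the polytope $\mathcal G_i$ is given by the interval constraints and $1=g_{i0}\ge\cdots\ge g_{in_i}\ge0$.
\item[(b)] In plans and options, a free coordinate has $\mu=1$, entropy $0$, value $Y_i=z$ and cost $\theta_i(z)$.
\item[(c)] A configuration declares each color to be monotone or free, and only a coordinate of the same kind may represent that color. The set $D$ is the product of an OU set in the monotone colors and a single point in the free colors. A selected free coordinate has value $z_i^*\xi_{\chi(i)}$.
\end{description}
The coefficients in \eqref{eq:budget} are the tail probabilities of the values just defined. The size changes only by a factor depending on $k$ and $\delta$.

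Lemma \ref{lem:real} holds with the same proof, the free coordinates being left untilted. In Lemma \ref{lem:round}, only the value $z$ of a free coordinate is rounded. Lemma \ref{lem:LD} holds whenever $0\le Y_i\le\bar z_i$ and the monotone coordinates have an OU conditional density given the free ones. Indeed, for free $i$ we now have $M_i=\sup_{z\le\bar z_i}\{\eta_iz-\lambda\theta_i(z)\}$, so the factor $\exp(\eta_iY_i-\lambda\theta_i(Y_i))$ is at most $e^{M_i}$ pointwise. The other factors are bounded as before, after conditioning on the free coordinates.

In Step 1 of the proof of Proposition \ref{prop:dom}, clip the free coordinates to $[1/\Delta,\Delta]$ instead of redrawing them. This neither raises the cost nor lowers $\min(X,R)$, and the monotone coordinates remain conditionally OU given the free ones. Steps 2 and 3 are pointwise and need no change. Step 4 applies because the cells are product sets. In Step 5, add the free coordinates of $J$ to $\mathcal F$. The conditional law of $\xi$ is then a mixture of uniform distributions on sets $D$ as in (c). This proves $v(1)\le\hat v$.

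For the converse, construct $Y$ as in the proof of Theorem \ref{thm:main}. Multiply each free coordinate by an independent uniform variable on $[1-\eps,1]$. The result has a $d'$-POU density, its tail probabilities have not increased, and $AY$ has lost at most a factor $1-\eps$.

For each free coordinate, append a far grid point with tail value $0$. The index of the grid interval containing $Y_i$ is stochastically smaller than the index prescribed by $g_i$. We can therefore match the prescribed law by a Markov kernel that never lowers the index, redrawing the coordinate uniformly in the new interval whenever the index changes. This preserves monotonicity in the other coordinates. The monotone coordinates are then treated as in Lemma \ref{lem:lift}(2). We obtain a feasible vector that dominates the smoothed $Y$. Since $(1+\delta/3)/(1-\eps)\le1+\delta$, it follows that $\hat v\le(1+\delta)v(1+\delta)$.
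\end{proof}

\end{document}
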